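\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Ranking Is Not Sufficient: Tight High-Probability Query Complexities of
Rank-Based Zeroth-order Algorithms on Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

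\begin{abstract}
Rank-based zeroth-order algorithms see only the order of the objective values at
the points they sample. On $L$-smooth functions, their known query complexities
agree with those of value-based algorithms up to logarithms, and Ye (2025) asked
whether ranking is sufficient.

We show that it is not. Let $f$ be $L$-smooth on $\RR^d$ with initial gap at most
$\Delta$, and put $K=L\Delta/\eps^2$. With function values, $\cO(dK)$ queries
always return a point with gradient norm at most $\eps$. With rankings of bounded
size, $\Theta(dK/\delta)$ queries are necessary and sufficient to return such a
point with probability $1-\delta$, whenever $\min\{d,K\}\ge C\log^2(2K/\delta)$.
Larger rankings save at most a logarithmic factor. We also determine the
complexity of returning a list of $\ell$ candidates, which is
$\Theta(dK\delta^{-1/\ell})$, and of bounding the $q$-th moment of the gradient
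norm, which is $\widetilde\Theta(dK^{q/2})$ for $q>2$. Finally, we locate the
number of function values that removes the gap. With $\log_2K+5$ values,
$\cO(dK\log d)$ comparisons suffice and never fail. With $(1-\gamma)\log_2K$
values, exponentially small failure probability requires
$\exp(\Omega(K^{\gamma/2}))$ rank queries in high dimension.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function without its derivatives. Several of
the most widely used ones, including CMA-ES \cite{HO}, natural evolution
strategies \cite{NES} and rank-based genetic algorithms \cite{Whitley}, also
discard the function values and keep only their order. Such \emph{rank-based}
algorithms behave identically on $f$ and on $\phi\circ f$ for every strictly
increasing $\phi$. They also apply when the only feedback is a human preference
\cite{Tang}.

The existing theory suggests that discarding the values costs almost nothing. For
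smooth convex functions, comparisons attain the optimal value-based complexity up
to logarithms \cite{ZL,RM}. For an $L$-smooth nonconvex function with initial gap
$\Delta$, put $K=L\Delta/\eps^2$. Then $\cO(dK)$ comparisons or rank queries give
an iterate with expected gradient norm at most $\eps$ \cite{STP,Tang}, as do
$\cO(dK)$ function values \cite{GL,NS}. If the Hessian is Lipschitz, comparisons
visit a stationary point at the second-order rate $\eps^{-3/2}$ \cite{Wang}. Ye
\cite{Ye} studied an algorithm that recombines the best and worst quarters of its
samples, and stated a high-probability complexity that reads
$\cO(dK\log(dK/\delta))$ in our notation. That paper then asks whether ranking is
sufficient for ZO optimization, or whether values allow a lower query complexity.

These nonconvex guarantees concern an average over the iterates, or some point
that is visited. A user needs a point that is \emph{returned}. With values this
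makes little difference, since one can estimate the gradients of several
candidates and keep the best \cite{GL}. Comparisons do not reveal the gradient
norm \cite{ZL}, and Wang et al.\ \cite{Wang} point out that in general they cannot
test whether a given point is stationary. This observation gives no lower bound,
because an algorithm may return a good point without testing it. For example, on a
decreasing function of one variable, a random point of a very long interval is
stationary with probability close to one, and choosing it takes no queries.

This paper determines the cost of returning a stationary point from rankings, and
thereby answers Ye's question. The lower bounds below hold when $d$ and $K$ are
large enough, in the sense of condition~\eqref{eq:regime}.
\begin{itemize}
\item \textbf{Values are stronger than ranks.} Returning an $\eps$-stationary
point with probability $1-\delta$ takes $\Theta(dK/\delta)$ rank queries, whereas
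$\cO(dK)$ values suffice for $\delta=0$ (Corollary~\ref{cor:tight}). The lower
bound covers all adaptive randomized algorithms. A version of Ye's algorithm
attains it. A list of $\ell$ candidates takes $\Theta(dK\delta^{-1/\ell})$ queries.
\item \textbf{The exponent of $\eps$ also changes.} For $q>2$, the guarantee
$\EE\norm{\nabla f}^q\le\eps^q$ takes $\widetilde\Theta(dK^{q/2})$ rank queries,
against $\cO(dK)$ values (Corollary~\ref{cor:moment}).
\item \textbf{The number of values needed has a sharp threshold.} A complexity
polynomial in $d$, $K$ and $\log(1/\delta)$ is possible with $\log_2K+5$ function
values, and impossible with $(1-\gamma)\log_2K$ values for any fixed $\gamma>0$
(Corollary~\ref{cor:threshold}).
\end{itemize}

The lower bound starts from a function $h$ that descends by about $K/\delta$ along
a hidden path, on which each unit of descent costs $\Omega(d)$ queries. We compose
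$h$ with an increasing function $\phi$ that is steep on one random window of
length about $K$ and nearly flat on most other levels. The rankings do not depend
on the window, so the output falls into it with probability of order $\delta$.

The difficulty is that the Hessian of $\phi\circ h$ contains the term
$\phi''\,\nabla h\nabla h^\top$. The standard chain of Carmon et al.\ \cite{CDHS}
with $n$ links has gradients of size $\sqrt n$. Using it would increase $L$ by the
factor $1/\delta$ that we hope to gain. We instead arrange the chain as a smoothed
binary search tree, whose gradient norm stays between $1/4$ and $\cO(\log n)$ until
the last link is reached. Chains with hidden random directions come from
\cite{WS,CDHS}, and counting the outcomes of a comparison-based algorithm is the
method of Teytaud and Gelly \cite{TG}. Hard instances in low dimension, for oracles
that return numerical information, appear in \cite{BM,Fixed}.

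\section{Notation and Preliminaries}

We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the Euclidean norm and inner
product, and $\log$ for the natural logarithm. The $p$-th derivative in direction
$u$ is $\partial_u^p$. We put
$\norm{\nabla^pF(x)}=\sup_{\norm u=1}|\partial_u^pF(x)|$, which is also the
operator norm of the symmetric form $\nabla^pF(x)$. The letters $c,C$ denote
positive absolute constants, and $c_p,C_p$ denote constants that depend only on
$p$. Their values may change between occurrences.

The starting point is $x_0=0$. Let $\cF$ be the class of differentiable functions
$f:\RR^d\to\RR$ that satisfy the following two assumptions.

\begin{assumption}
The function $f$ is $L$-smooth: $\norm{\nabla f(x)-\nabla f(x')}\le L\norm{x-x'}$
for all $x,x'$.
\end{assumption}

\begin{assumption}
The initial gap is bounded: $f(0)-\inf f\le\Delta$.
\end{assumption}

A point $x$ is \emph{$\eps$-stationary} if $\norm{\nabla f(x)}\le\eps$. Throughout,
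\[
K:=L\Delta/\eps^2\ge1 .
\]

A call to the \emph{rank oracle} of size $N\ge2$ submits at most $N$ points and
returns the order of their values, including ties. Each submitted point counts as
one \emph{rank query}. A call with two points is a \emph{comparison}. A
\emph{value query} returns $f(x)$ exactly.

A \emph{$(Q,m,\ell)$-algorithm} makes at most $Q$ rank queries and at most $m$
value queries, whatever the answers are, and returns $\ell$ points. It may be
adaptive and randomized, it knows all problem parameters, and it may query or
return any points of $\RR^d$. It \emph{fails} if none of the returned points is
$\eps$-stationary. An ordinary rank-based algorithm has $m=0$ and $\ell=1$.

\section{Algorithm Description}

\begin{algorithm}[t]
\caption{Rank-based descent with a random output}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} sample size $N\le d$ divisible by $4$, horizon $T$, list size
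$\ell$, scales $s_t>0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $\alpha_t=s_t/(128LN^3d)$ and $\eta_t=s_tN/(512Ld)$.
\STATE Draw independent $u_1,\dots,u_N\sim\mathcal N(0,I_d)$, and rank them so that
\[
f(x_t+\alpha_tu_{(1)})\le\dots\le f(x_t+\alpha_tu_{(N)}).
\]
\STATE Set $D_t=\frac4N\big(\sum_{i\le N/4}u_{(i)}-\sum_{i>3N/4}u_{(i)}\big)$.
\STATE Compare $x_t$ with $x_t+\eta_tD_t$, and let $x_{t+1}$ be the better one.
\ENDFOR
\STATE {\bf Output:} $x_{t_1},\dots,x_{t_\ell}$, with $t_1,\dots,t_\ell$
independent and uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Our upper bounds for rankings use Algorithm~\ref{alg:main}. Its direction $D_t$ is
that of Ye \cite{Ye} with equal weights: the best quarter of the samples enters
with a positive sign, and the worst quarter with a negative sign.

We change three things. First, the step size analyzed in \cite{Ye} is defined
through $\nabla f(x_t)$ and differences of function values, so it cannot be
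computed from rankings. Ours is fixed by a scale $s_t$, which equals $\eps$ except
in Corollary~\ref{cor:moment}. Second, one extra comparison makes $f(x_t)$
nonincreasing. Third, the output is a random iterate, as in \cite{GL}. An iteration
costs $N+2$ rank queries.

\section{Convergence Analysis and Query Complexities}

We first construct the hard functions. We then define the events on which an
algorithm stays near the start of the hidden path, and bound their probabilities.
Next we analyze one iteration of Algorithm~\ref{alg:main}. These results give the
main theorems and the query complexities.

\subsection{Hard Functions}

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$
and $1$ on $[1,\infty)$.

\paragraph{The tree.}
Let $k\ge1$ and $n=2^{k+1}-1$. Number the nodes of the complete binary tree of
height $k$ by $1,\dots,n$ from left to right. A node $a$ has \emph{level} $i$ if it
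is an odd multiple of $2^i$. The leaves have level $0$, and a node of level $i\ge1$
has children $a^\pm=a\pm2^{i-1}$. On the path from the root to a leaf $b$, the last
left turn is at $b+1$ if $b<n$, and the last right turn is at $b-1$ if $b>1$.

For $0\le i\le k$, define lengths $\lambda_i$ and bounds $B_i$ by
\[
\lambda_i=2^{2i/3}+2^i/k,\qquad B_0=20,\qquad B_i=2B_{i-1}+10\lambda_i .
\]
Since $\sum_{i=1}^k2^{-i}\lambda_i\le5$, we have
\begin{equation}\label{eq:B}
B_i\le70\cdot2^i,\qquad \frac{B_{i-1}}{\lambda_i}\le35\min\{k,\lambda_i\},\qquad
\sum_{j>i}\frac1{\lambda_j}\le\frac2{\lambda_i}.
\end{equation}
We use the following functions of one variable:
\begin{align*}
\theta_i^-(t)&=1-\sigma(t/\lambda_i-1), &
\rho_i(t)&=2\int_{-\infty}^t\sigma(u)\,\sigma(4\lambda_i+1-u)\,du,\\
\theta_i^+(t)&=\sigma(t/\lambda_i-3), &
\chi(t)&=2\int_{-\infty}^t\sigma(u+3)\,\sigma(2-u)\,du .
\end{align*}
The weight $\theta_i^-$ falls from $1$ to $0$ on $[\lambda_i,2\lambda_i]$, and
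$\theta_i^+$ rises from $0$ to $1$ on $[3\lambda_i,4\lambda_i]$. The function
$\rho_i$ vanishes on $(-\infty,0]$, has slope $2$ on $[1,4\lambda_i]$, and is at
most $10\lambda_i$. The function $\chi$ has slope $2$ on $[-2,1]$ and is at most
$10$. Both have slope in $[0,2]$ everywhere.

For $y\in\RR^n$, define a \emph{reward} $R_a(y)$ at each node by
\begin{equation}\label{eq:R}
R_a=\begin{cases}
\chi(y_a)+\sigma(y_a)\chi(y_{a+1}), & a\text{ a leaf},\\[2pt]
B_{i-1}-\theta_i^-(y_a)\,(B_{i-1}-R_{a^-})+\theta_i^+(y_a)\,R_{a^+}+\rho_i(y_a),
& a\text{ of level }i\ge1 .
\end{cases}
\end{equation}
For the leaf $a=n$, the second term is omitted. Let $R$ be the reward at the root.
By induction on the level $i$ of $a$, we have $0\le R_a\le B_i$, and $R_a$ is
nondecreasing in every coordinate. The same induction shows that
$R_a-\rho_i(y_a)$ is nondecreasing when $i\ge1$.

As $y_a$ grows, the reward of the left subtree is first replaced by the constant
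$B_{i-1}$, and only then is the right subtree switched on. At most one subtree
therefore matters at any point. To make this precise, define the \emph{active path}
$a_k,\dots,a_0$ of $y$ as follows. Start at the root $a_k$. At $a_i$, turn left if
$y_{a_i}\le\frac52\lambda_i$ and right otherwise. The weight of the other child
vanishes near $y$. With $\theta_i=\theta_i^-+\theta_i^+\in[0,1]$, we obtain, in a
neighborhood of $y$,
\begin{equation}\label{eq:local}
R=\sum_{i=0}^k\pi_ig_i,\qquad \pi_i=\prod_{j>i}\theta_j(y_{a_j}),
\end{equation}
where $g_0=R_{a_0}$ and $g_i=(1-\theta_i^-(y_{a_i}))B_{i-1}+\rho_i(y_{a_i})$ for
$i\ge1$. Note that $0\le g_i\le B_i$. The node $a_0+1$, if it exists, lies on the
path. Hence $R$ depends locally on at most one coordinate of each level.

\begin{lemma}\label{lem:chain}
Let $1\le j\le n$, and suppose that $y_a<0$ for all $a\ge j$. Then
\[
R(y)=R(y_1,\dots,y_j,-1,\dots,-1)\le140j .
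\]
\end{lemma}
\begin{proof}
At an internal node $a_i\ge j$, the path turns left, $\theta_i(y_{a_i})=1$ and
$g_i=0$, whatever the negative value of $y_{a_i}$ is. If $a_0>1$, the path turns
right at $a_0-1$, so $a_0-1<j$. Thus $a_0\le j$ in all cases. If $a_0<j$, then
$g_0$ involves only coordinates with index at most $j$. If $a_0=j$, then
$\sigma(y_j)=0$ and $g_0=\chi(y_j)$. This proves the equality.

We have also shown that $g_i\ne0$ implies $2^i\le a_i\le j$. Therefore
$R(y)\le\sum_{i:2^i\le j}B_i\le140j$.
\end{proof}

\paragraph{Hiding the coordinates.}
Let $d\ge2k$. Split $z\in\RR^d$ into blocks $z_i\in\RR^{d_i}$, $0\le i\le k$, where
$d_1=\dots=d_k=\lfloor d/(2k)\rfloor$ and $d_0=d-kd_1\ge d/2$. For each node $a$,
of level $i$ say, draw a unit vector $v_a$ uniformly from
$\{\pm d_i^{-1/2}\}^{d_i}$. These vectors are independent, and $v$ denotes their
collection. With $\omega(z_i)=\sqrt{1+\norm{z_i}^2}$, define
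\begin{equation}\label{eq:h}
y_a(z)=2\ip{v_a,z_i}-\omega(z_i),\qquad
h(z)=\sum_{i=0}^k\big(\omega(z_i)-1\big)-R(y(z)).
\end{equation}
Then $h(0)\le0$ and $h(z)\ge-R(y(z))$. We say that $z$ \emph{hits} the node $a$ if
$y_a(z)\ge0$.

Let $a_k,\dots,a_0$ be the active path of $y(z)$, and let
$\mu_i=\partial R/\partial y_{a_i}\ge0$. By \eqref{eq:local},
\begin{equation}\label{eq:grad}
\nabla_{z_i}h(z)=(1+\mu_i)\frac{z_i}{\omega(z_i)}-2\mu_iv_{a_i}.
\end{equation}

\begin{lemma}\label{lem:steep}
If $z$ does not hit the node $n$, then $\norm{\nabla h(z)}>1/4$.
\end{lemma}
\begin{proof}
Write $y=y(z)$. We first show that some level $i$ satisfies
\begin{equation}\label{eq:alt}
\mu_i\ge2\qquad\text{or}\qquad y_{a_i}<-2 .
\end{equation}
Follow the active path from the root to the first node $b=a_j$ that is a leaf or
satisfies $1\le y_b\le4\lambda_j$. Each earlier node $a_i$ has either $y_{a_i}<1$
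and a left turn, or $y_{a_i}>4\lambda_i$ and a right turn. In both cases the chosen
child has weight $1$ near $y$. So, near $y$, the difference $R-R_b$ is a constant
plus $\sum_{i>j}\rho_i(y_{a_i})$. Every partial derivative of $R$ is therefore at
least the corresponding one of $R_b$.

If $b$ is internal, then $\mu_j\ge\rho_j'(y_b)=2$. If $b$ is a leaf with $y_b\le1$,
then either $y_b<-2$ or $\mu_0\ge\chi'(y_b)=2$. If $b$ is a leaf with $y_b>1$, then
$b<n$ by hypothesis. The path turns left at $b+1$, so $y_{b+1}<1$. Then either
$y_{b+1}<-2$, or $\partial R/\partial y_{b+1}\ge\sigma(y_b)\chi'(y_{b+1})=2$. This
proves \eqref{eq:alt}.

If $\mu_i\ge2$, then \eqref{eq:grad} gives
$\norm{\nabla_{z_i}h}\ge2\mu_i-(1+\mu_i)\ge1$. If $y_{a_i}<-2$, then
\[
-2\norm{z_i}\le2\ip{v_{a_i},z_i}<\omega(z_i)-2\le\norm{z_i}-1 .
\]
Hence $\norm{z_i}>1/3$ and $\ip{v_{a_i},z_i}\le\norm{z_i}/2$. Put
$P=(1+\mu_i)\norm{z_i}/\omega(z_i)$, so that $P^2>1/10$. By \eqref{eq:grad},
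\[
\norm{\nabla_{z_i}h}^2\ge P^2-2\mu_iP+4\mu_i^2\ge\tfrac34P^2>\tfrac1{16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Everywhere on $\RR^d$, we have $\norm{\nabla h}\le Ck$, and
$\norm{\nabla^ph}\le C_p$ for every $p\ge2$.
\end{lemma}
\begin{proof}
\emph{First derivatives.} By \eqref{eq:R} and \eqref{eq:local}, $\mu_0\le C$. For
$i\ge1$, write \eqref{eq:local} as
\[
R=\sum_{j>i}\pi_jg_j+\pi_i\big(g_i+\theta_iR_{a_{i-1}}\big),
\]
where $\theta_i$ and its derivatives are evaluated at $y_{a_i}$. The reward
$R_{a_{i-1}}$ is at most $B_{i-1}$. It depends on $y_{a_i}$ only through the leaf
term, with partial derivative at most $2$. Also $|g_i'|\le2+B_{i-1}|\theta_i'|$.
Therefore
\begin{equation}\label{eq:mu}
\mu_i\le4+2\pi_iB_{i-1}|\theta_i'| .
\end{equation}
Lemma~\ref{lem:selfbound} applied to $1-\theta_i$ gives
$(\theta_i')^2\le C(1-\theta_i)/\lambda_i^2$. By \eqref{eq:B},
\[
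\sum_{i=1}^k(\pi_iB_{i-1}\theta_i')^2\le Ck^2\sum_{i=1}^k\pi_i(1-\theta_i)
=Ck^2\sum_{i=1}^k(\pi_i-\pi_{i-1})\le Ck^2 .
\]
Thus $\sum_i\mu_i^2\le Ck^2$, and \eqref{eq:grad} gives $\norm{\nabla h}\le Ck$.

Moreover, $\theta_i'\ne0$ implies $\lambda_i\le y_{a_i}\le\omega(z_i)$. So
\eqref{eq:B} and \eqref{eq:mu} also give
\begin{equation}\label{eq:mu2}
\mu_i\le C\,\omega(z_i)\qquad(0\le i\le k).
\end{equation}

\emph{Higher derivatives of $R$.} Let $u\in\RR^n$ be a unit vector and $q\ge1$. We
have $0\le\theta_j\le1$ and $|\theta_j^{(q)}|\le C_q\lambda_j^{-q}$. The Leibniz
rule and \eqref{eq:B} give
\[
|\partial_u^q\pi_i|\le C_q\Big(\sum_{j>i}\lambda_j^{-1}\Big)^q\le C_q\lambda_i^{-q}.
\]
For $i\ge1$, we have $|g_i|\le70\cdot2^i$ and
$|\partial_u^qg_i|\le C_q(2^i\lambda_i^{-q}+|u_{a_i}|^q)$. For $p\ge2$, a second use
of the Leibniz rule yields
\[
|\partial_u^p(\pi_ig_i)|\le C_p\big(2^i\lambda_i^{-2}+\lambda_i^{-1}+u_{a_i}^2\big)
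\le C_p\big(2^{-i/3}+u_{a_i}^2\big).
\]
The term $g_0$ is a fixed function of at most two coordinates with bounded
derivatives, so $|\partial_u^p(\pi_0g_0)|\le C_p$. Summing over $i$ shows that
$\norm{\nabla^pR}\le C_p$ for $p\ge2$.

\emph{Higher derivatives of $h$.} Now let $u=(u_0,\dots,u_k)\in\RR^d$ be a unit
vector, and let $Y(z)=(y_{a_i}(z))_{0\le i\le k}$ collect the active coordinates.
By Lemma~\ref{lem:omega},
\[
|\partial_u^qy_{a_i}|\le C_q\norm{u_i}^q\omega(z_i)^{1-q},
\qquad\text{hence}\qquad\norm{\partial_u^qY}\le C_q\qquad(q\ge1).
\]
Expand $\partial_u^p[R(y(z))]$ by the chain rule, for $p\ge2$. Every term that
contains a derivative of $R$ of order at least two is bounded by $C_p$. The only
other term is $\sum_i\mu_i\,\partial_u^py_{a_i}$. By \eqref{eq:mu2}, its absolute
value is at most $C_p\sum_i\norm{u_i}^p\le C_p$. Finally,
$\sum_i|\partial_u^p\omega(z_i)|\le C_p\sum_i\norm{u_i}^p\le C_p$.
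\end{proof}

\paragraph{Hiding the steep levels.}
Fix a width $w\ge k^2$ and an integer $W\ge1$. For $1\le j\le W$, the $j$-th
\emph{window} is the interval $[-jw,-(j-1)w]$. Let
$\beta(t)=\int_{-\infty}^t\sigma(u+1)\sigma(2-u)\,du$. This function vanishes on
$(-\infty,-1]$, has slope $1$ on $[0,1]$, and equals a constant at most $3$ on
$[2,\infty)$. For nonempty $S\subseteq\{1,\dots,W\}$, put
\begin{equation}\label{eq:phi}
\phi_S(t)=2w\log(1+e^{t/w})+w\sum_{j\in S}\beta(t/w+j).
\end{equation}

\begin{lemma}\label{lem:link}
The function $\phi_S$ is strictly increasing. It satisfies $\phi_S'\ge1$ on
$[0,\infty)$ and on every window with index in $S$. The function $F=\phi_S\circ h$
satisfies
\[
F\ge0,\qquad F(0)\le5|S|w,\qquad \norm{\nabla^pF}\le C_p\quad(p\ge2).
\]
\end{lemma}
\begin{proof}
We have $\phi_S'(t)=2/(1+e^{-t/w})+\sum_{j\in S}\beta'(t/w+j)$, which gives the
first two claims. Also $\phi_S\ge0$, and
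$F(0)\le\phi_S(0)\le2w\log2+3|S|w\le5|S|w$.

At most three terms of the sum in $\phi_S'$ are nonzero at any point, so
$|\phi_S^{(q)}|\le C_qw^{1-q}$ for $q\ge1$. Expand $\partial_u^pF$ by the chain rule
and apply Lemma~\ref{lem:smooth}. The term $\phi_S'\,\partial_u^ph$ is bounded by
$C_p$. A term that contains $\phi_S^{(q)}$ with $q\ge2$ has $q$ further factors,
each a derivative of $h$. It is bounded by $C_pw^{1-q}k^q\le C_pk^{2-q}\le C_p$.
\end{proof}

Rankings under $F$ do not depend on $S$. The next lemma shows that a few values of
$\phi_S$ cannot exclude any window from $S$ either. For $m\ge0$ and $\ell\ge1$, put
\[
J=(\ell+3)2^m-3,\qquad\kappa=m+\ell,\qquad\text{so that}\qquad
\kappa\le J\le4\ell2^m .
\]
Assume $W\ge J$. Call $j$ a \emph{start} of $S$ if $j>1$, $j\in S$ and
$j-1\notin S$. Let $\cS$ be the family of $J$-element subsets of $\{1,\dots,W\}$
with at most $\kappa$ starts. In the basic case $m=0$ and $\ell=1$, the family
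$\cS$ consists of the $W$ singletons.

\begin{lemma}\label{lem:adversary}
We have $|\cS|\le(240\cdot4^mW/J)^\kappa$. Moreover, there is a deterministic rule
for answering up to $m$ adaptive questions of the form ``what is $\phi_S(t)$?''
with the following property. For any $\ell$ indices in $\{1,\dots,W\}$ prescribed
afterwards, some $S\in\cS$ contains them and agrees with all the answers.
\end{lemma}
\begin{proof}
The indicator string of a set in $\cS$ has the form
$1^{e_0}0^{e_0'}\cdots1^{e_\kappa}0^{e_\kappa'}$, with nonnegative exponents such
that $\sum e_i=J$ and $\sum e_i'=W-J$. Since $\kappa\le J\le4\kappa2^m$,
\[
|\cS|\le\binom{J+\kappa}{\kappa}\binom{W-J+\kappa}{\kappa}
\le\Big(\frac{2eJ}\kappa\cdot\frac{eW}\kappa\Big)^\kappa
\le\Big(240\cdot4^m\frac WJ\Big)^\kappa .
\]

Let $J_i=(\ell+3)2^i-3$, so that $J_0=\ell$, $J_m=J$ and $J_i=2J_{i-1}+3$. The rule
maintains a partition of $\{1,\dots,W\}$ into intervals $I$, each with a promised
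count $c_I=|S\cap I|$. When $i$ questions remain, it guarantees
\begin{equation}\label{eq:inv}
\min\{|I|,J_i\}\le c_I\le|I| .
\end{equation}
Initially there is one interval, with count $J$.

Given a question $t$, let $Z$ be the set of integers $j$ with $-1<t/w+j<2$. It
consists of two or three consecutive integers. Split each interval $I$ into its
parts $I^-$ below $Z$, $I^0$ in $Z$, and $I^+$ above $Z$. Then
\[
\min\{|I^-|,J_{i-1}\}+|I^0|+\min\{|I^+|,J_{i-1}\}\le\min\{|I|,J_i\}\le c_I\le|I| .
\]
So we can divide $c_I$ among the three parts, in some fixed manner, such that
$c_{I^0}=|I^0|$ and \eqref{eq:inv} holds with $i-1$ in place of $i$. By
\eqref{eq:phi}, all sets $S$ with the promised counts give the same value
$\phi_S(t)$. This value is the answer. Later splits keep all earlier promises.

At the end, $c_I\ge\min\{|I|,\ell\}$ for every $I$. In each $I$, select the
prescribed indices, and then the smallest remaining indices until there are $c_I$
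of them. The resulting set $S$ agrees with all answers. A start $j$ of $S$ that is
not prescribed must be the first element of its interval. So $j=\min Z$ or
$j-1=\max Z$ for some question. The second case is impossible, because
$Z\cap\{1,\dots,W\}\subseteq S$. Hence $S$ has at most $m+\ell$ starts.
\end{proof}

\subsection{Events}

A \emph{local strategy} is a deterministic rule that, given a smooth function on
$\RR^d$, produces a sequence of at most $M$ points. Each point, and the decision to
stop, must be determined by the behavior of the function in arbitrarily small
neighborhoods of the earlier points. We run such a strategy on the random function
$h$ of \eqref{eq:h}. Let $\Gamma$ bound the number of different sequences that it
produces as $v$ varies.

For an integer $\tau$ with $2\le2\tau\le n$, define
\begin{align*}
\cE_1&:=\{\text{for each $j$, the first point that hits a node $\ge j$, if any,
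hits no node $>j$}\},\\
\cE_2&:=\{\text{at least one of the leaves $1,3,\dots,2\tau-1$ is hit by no
point}\},\\
\cE&:=\{\text{no point hits a node $\ge2\tau$}\}.
\end{align*}

\begin{lemma}\label{lem:events}
We have $\Pr(\cE)\ge1-Mn^2e^{-d_1/8}-\Gamma\,(Me^{-d/16})^\tau$. On $\cE$, every
point $z$ of the sequence satisfies $h(z)\ge-280\tau$ and $\norm{\nabla h(z)}>1/4$.
\end{lemma}
\begin{proof}
If $z$ hits a node $a$ of level $i$, then $\ip{v_a,z_i}>\norm{z_i}/2$. For fixed
$z$, this has probability at most $e^{-d_i/8}$ by Lemma~\ref{lem:hoeffding}.

Fix $j$. Define $h^{(j)}$ by \eqref{eq:h} with $y_a(z)$ replaced by $-1$ for all
$a>j$. By Lemma~\ref{lem:chain}, $h^{(j)}=h$ on the open set of points that hit no
node $\ge j$. The sequences produced on $h$ and on $h^{(j)}$ therefore agree up to
and including the first point that hits a node $\ge j$. The sequence produced on
$h^{(j)}$ depends only on $v_1,\dots,v_j$. It contains a point that hits a node
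$>j$ with probability at most $Mne^{-d_1/8}$. A union bound over $j$ gives
$\Pr(\cE_1^c)\le Mn^2e^{-d_1/8}$.

A fixed sequence hits a given leaf with probability at most
$Me^{-d_0/8}\le Me^{-d/16}$, independently for different leaves. A union bound over
the $\Gamma$ possible sequences gives $\Pr(\cE_2^c)\le\Gamma(Me^{-d/16})^\tau$.

Suppose that $\cE_1$ holds and $\cE$ fails. For each $j\le2\tau$, there is then a
first point that hits a node $\ge j$, and this point must hit $j$. So $\cE_2$
fails. Thus $\cE_1\cap\cE_2\subseteq\cE$, which proves the probability bound. The
last claim follows from Lemma~\ref{lem:chain} with $j=2\tau$ and from
Lemma~\ref{lem:steep}.
\end{proof}

\subsection{Descent Analysis}

For Algorithm~\ref{alg:main}, a constant probability of progress in each iteration
is enough.

\begin{lemma}\label{lem:descent}
Let $f$ be $L$-smooth. Condition on the history before iteration $t$ and on $s_t$,
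and suppose that $\norm{\nabla f(x_t)}>s_t$. Then, with probability at least $1/8$,
\begin{equation}\label{eq:descent}
f(x_t)-f(x_{t+1})\ge\frac{Ns_t^2}{2^{12}Ld}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu=\nabla f(x_t)/\norm{\nabla f(x_t)}$ and $\xi_i=\ip{\nu,u_i}$. Let
$\widetilde D$ be the direction obtained by ranking the samples according to the
$\xi_i$.

By Markov's inequality, $\sum_i\norm{u_i}^2\le16Nd$ with probability at least
$15/16$. The density of $\xi_i-\xi_j$ is at most $1/2$ for $i\ne j$. So, with
probability at least $15/16$, all these differences have absolute value at least
$1/(8N^2)$. On both events, the error of the linear approximation to
$f(x_t+\alpha_tu_i)-f(x_t+\alpha_tu_j)$ is at most
\[
16L\alpha_t^2Nd=\frac{\alpha_ts_t}{8N^2}
<\alpha_t\norm{\nabla f(x_t)}\,|\xi_i-\xi_j| .
\]
Hence $D_t=\widetilde D$ with probability at least $7/8$.

The $N/4$ largest $\xi_i$ have a sum at least that of any other $N/4$ of them, and
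the reverse holds for the $N/4$ smallest. Therefore
\[
-\langle\nu,\widetilde D\rangle\ge V:=\frac4N\sum_{j=1}^{N/4}|\xi_{2j-1}-\xi_{2j}| .
\]
We have $\EE V=2/\sqrt\pi$ and $\EE V^2\le2$. By Cauchy--Schwarz,
$\Pr(V>1/4)\ge(2/\sqrt\pi-1/4)^2/2>3/8$.

The squares of the weights in $\widetilde D$ sum to $8/N$, and the weights depend
only on the $\xi_i$. So the part of $\widetilde D$ orthogonal to $\nu$ has second
moment $8(d-1)/N$. Also $\langle\nu,\widetilde D\rangle^2\le\frac8N\sum_i\xi_i^2$.
Since $N\le d$, we get $\EE\|\widetilde D\|^2\le16d/N$. Thus
$\|\widetilde D\|^2\le128d/N$ with probability at least $7/8$.

All three conclusions hold together with probability at least $1/8$. In that case,
\[
f(x_t+\eta_tD_t)-f(x_t)\le-\frac{\eta_ts_t}4+\frac{64L\eta_t^2d}N
=-\frac{\eta_ts_t}8=-\frac{Ns_t^2}{2^{12}Ld}.\qedhere
\]
\end{proof}

\subsection{Main Theorems and Query Complexities}

The first theorem is the main result of the paper.

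\begin{theorem}\label{thm:lower}
There are absolute constants $c_*,C_*>0$ such that the following holds. Let
$m\ge0$, $\ell\ge1$, $0<\delta<1/2$ and $\Lambda=\delta^{-1/(m+\ell)}$. Assume that
\begin{equation}\label{eq:regime}
\min\Big\{d,\ \frac K{\ell\,2^m}\Big\}\ge C_*\log^2(2K\Lambda).
\end{equation}
If a $(Q,m,\ell)$-algorithm with a rank oracle of size $N$ fails with probability
at most $\delta$ on every $f\in\cF$, then
\[
Q\log N\ge c_*\,4^{-m}\,dK\,\delta^{-1/(m+\ell)} .
\]
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $A\ge1$ be an absolute bound on $\norm{\nabla^2F}$ in
Lemma~\ref{lem:link}. With $J=(\ell+3)2^m-3$, set
\[
w=\frac K{80AJ},\qquad
W=J\max\Big\{1,\Big\lfloor\frac\Lambda{500\cdot4^m}\Big\rfloor\Big\},\qquad
\tau=\Big\lfloor\frac{Ww}{280}\Big\rfloor,\qquad k=\lceil\log_2(2\tau)\rceil .
\]
Then $4^{-m}\Lambda/1000\le W/J\le\Lambda$. By \eqref{eq:regime},
$w\ge C_*\log^2(2K\Lambda)/(320A)$. For large $C_*$, this gives $w\ge2\cdot10^5$,
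and hence
\begin{equation}\label{eq:tau}
\tau\ge\frac{Ww}{560}\ge\max\{200J,\ c\,4^{-m}K\Lambda\}.
\end{equation}
Also $\tau\le K\Lambda$, so $k\le3\log(2K\Lambda)$. For large $C_*$, we therefore
have $w\ge k^2$ and $d\ge C_*k^2/9\ge2k$. Since $n\ge2\tau$, the preceding
constructions and lemmas apply.

If $W=J$, then $|\cS|=1$. Otherwise Lemma~\ref{lem:adversary} gives
$|\cS|\le(240\Lambda/500)^{m+\ell}$. In both cases,
\begin{equation}\label{eq:S}
|\cS|<\frac1{2\delta}.
\end{equation}

\emph{The instances.} Put $r=4A\Delta/(\eps K)=4A\eps/L$. For each $v$ and each
$S\in\cS$, define
\[
f_{v,S}(x)=4\eps r\,\phi_S\big(h(x/r)\big).
\]
By Lemma~\ref{lem:link}, its Hessian has norm at most $4A\eps/r=L$, and its initial
gap is at most $20\eps rJw=\Delta$. So $f_{v,S}\in\cF$.

\emph{A run that does not depend on $S$.} Suppose that $Q\log N\le d\tau/128$, and
fix the random seed of the algorithm. Answer its rank queries according to
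$h(x/r)$. Answer a value query at $x$ by applying the rule of
Lemma~\ref{lem:adversary} to $t=h(x/r)$ and multiplying the result by $4\eps r$.
List all submitted points, followed by the returned points, and divide them by $r$.
This is a local strategy. Since $m,\ell\le J\le\tau/200$, it produces at most
$M=d\tau$ points.

A rank call with $N'\le N$ points has at most $N^{N'}$ outcomes. For a fixed $z$,
the function $h$ near $z$ is determined by the active path and by the vectors $v_a$
on it. There are $2^k$ paths and $2^d$ choices of these vectors, so $h(z)$ has at
most $4^d$ possible values. Induction on the remaining query budgets shows that we
may take
\[
\Gamma=N^Q4^{dm}\le e^{d\tau/64}.
\]
We have $\tau\le2^k$, $n\le2^{k+1}$, $d_1\ge d/(4k)$ and $k\le3\sqrt{d/C_*}$. For
large $C_*$, these inequalities imply
\[
Mn^2e^{-d_1/8}\le4d\,8^ke^{-d/(32k)}\le\tfrac18,\qquad M\le e^{d/32},\qquad
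\Gamma(Me^{-d/16})^\tau\le e^{-d\tau/64}\le\tfrac18 .
\]
By Lemma~\ref{lem:events}, the event $\cE$ has probability at least $3/4$ over $v$.

\emph{Making the output steep.} On $\cE$, each returned point $x$ satisfies
$h(x/r)\ge-Ww$ and $\norm{\nabla h(x/r)}>1/4$. Each number $h(x/r)$ is thus
nonnegative or lies in one of the $W$ windows. By Lemma~\ref{lem:adversary}, some
$S^*\in\cS$ contains the indices of these windows and agrees with all value
answers. Since $\phi_{S^*}$ is strictly increasing, the rank answers are also
correct for $f_{v,S^*}$. The run above is therefore the run of the algorithm on
$f_{v,S^*}$. By Lemma~\ref{lem:link}, every returned point satisfies
\[
\norm{\nabla f_{v,S^*}(x)}=4\eps\,\phi_{S^*}'(h(x/r))\norm{\nabla h(x/r)}>\eps .
\]

Now draw $S$ uniformly from $\cS$, independently of $v$ and of the seed. The
algorithm fails on $f_{v,S}$ with probability at least $3/(4|\cS|)$, which exceeds
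$\delta$ by \eqref{eq:S}. So it fails with probability greater than $\delta$ on
some fixed $f_{v,S}$, a contradiction. Hence $Q\log N>d\tau/128$, and
\eqref{eq:tau} completes the proof.
\end{proof}

The next two theorems give the upper bounds, without and with function values.

\begin{theorem}\label{thm:upper}
Let $f\in\cF$, $1\le\ell\le K$ and $0<\delta<1$. Run Algorithm~\ref{alg:main} with
$s_t=\eps$ and $T=\lceil2^{17}dK\delta^{-1/\ell}/N\rceil$. It makes
$\cO(dK\delta^{-1/\ell})$ rank queries and fails with probability at most $\delta$.
\end{theorem}
\begin{proof}
Let $X$ be the number of $t<T$ with $\norm{\nabla f(x_t)}>\eps$. By
Lemma~\ref{lem:descent}, each such iteration achieves \eqref{eq:descent} with
conditional probability at least $1/8$. Since $f(x_t)$ is nonincreasing, this
happens at most $b_0=2^{12}dK/N$ times. For an integer $b\ge16b_0$, stochastic
domination and Lemma~\ref{lem:chernoff} give
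\[
\Pr(X\ge b)\le\Pr\big(\mathrm{Bin}(b,1/8)\le b_0\big)\le e^{-b/64}.
\]
So $X$ is stochastically dominated by $16b_0$ plus an exponential variable of mean
$64$. It follows that $(\EE X^\ell)^{1/\ell}\le16b_0+64\ell\le2^{17}dK/N$. The
failure probability equals $\EE(X/T)^\ell$, which is at most $\delta$. The number
of queries is $T(N+2)$.
\end{proof}

\begin{theorem}\label{thm:values}
An $\eps$-stationary point of any $f\in\cF$ can be returned in each of the
following ways:
\begin{enumerate}
\item[(a)] deterministically, with $\cO(dK)$ value queries;
\item[(b)] deterministically, with at most $\log_2K+5$ value queries and
$\cO(dK\log(2d))$ comparisons;
\item[(c)] with probability at least $1-\delta$, with at most $m$ value queries and
$\cO\big(dK\log(2d)\,\delta^{-1/(\lfloor m/2\rfloor+1)}\big)$ comparisons, for any
$m\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is standard. Forward differences with increment $\eps/(2L\sqrt d)$ use
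$d+1$ values and give a vector $G$ with $\norm{G-\nabla f(x)}\le\eps/4$. If
$\norm G\le3\eps/4$, return $x$. Otherwise, the step to $x-G/L$ decreases $f$ by at
least $\norm G(\norm G/2-\eps/4)/L\ge3\eps^2/(32L)$. This happens at most $11K$
times.

For (b) and (c), compute the unit vector $\nu_t$ of Lemma~\ref{lem:direction} at
$x_t$. Let $x_{t+1}$ be the better of $x_t$ and $x_t-(\eps/L)\nu_t$, for $t<T$.
Call step $t$ \emph{short} if $f(x_t)-f(x_{t+1})\le3\eps^2/(8L)$. If
$\norm{\nabla f(x_t)}>\eps$, then $\ip{\nu_t,\nabla f(x_t)}>7\eps/8$, and by
smoothness step $t$ is not short. So every short step starts at an
$\eps$-stationary point. At most $8K/3$ steps are not short.

For (b), we bisect on function values, as Chewi, Bubeck and Salim \cite{CBS} do in
one dimension. Take $T=2^j$ with $j=\lceil\log_2(8K/3)\rceil$, and query $f(x_0)$
and $f(x_T)$. Then, $j$ times, query the middle iterate of the current range and
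keep the half with the smaller decrease. The remaining step has decrease at most
$\Delta/T$, so it is short. This uses $j+2\le\log_2K+5$ values.

For (c), draw $m'=\lfloor m/2\rfloor+1$ independent uniform steps, and test all but
the last with two values each. Return the starting point of a step that was found
to be short, or of the last step if there is none. The failure probability is at
most $(8K/(3T))^{m'}$. Take $T=\lceil3K\delta^{-1/m'}\rceil$.
\end{proof}

We now combine the theorems. All complexities below are for the worst case over
$\cF$.

\begin{corollary}\label{cor:tight}
Fix $N\ge2$. Let $0<\delta<1/2$ and $\min\{d,K\}\ge C_*\log^2(2K/\delta)$. Without
value queries, the number of rank queries needed to return an $\eps$-stationary
point with probability $1-\delta$ is
\[
\Theta\Big(\frac{dL\Delta}{\eps^2\,\delta}\Big).
\]
More generally, if \eqref{eq:regime} holds with $m=0$, the number needed for a list
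of $\ell$ points is $\Theta(dK\delta^{-1/\ell})$. A rank oracle of unrestricted size
lowers these numbers by at most a factor $\cO(\log(dK/\delta))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=0$, and Theorem~\ref{thm:upper} with four
samples per iteration. Four points can be ranked with six comparisons. For large
$C_*$, condition \eqref{eq:regime} ensures $d\ge4$ and $\ell\le K$. For the last
claim, an algorithm with $Q$ queries never ranks more than $Q$ points, so we may
take $N=\max\{Q,2\}$.
\end{proof}

\begin{corollary}\label{cor:moment}
Fix $q>2$. Let $K$ be large enough in terms of $q$, and let $d\ge C_*q^2\log^2K$.
The least number $Q$ of comparisons needed to return a point $\hat x$ with
$\EE\norm{\nabla f(\hat x)}^q\le\eps^q$ satisfies
\[
c_q\frac{dK^{q/2}}{\log^{q-2}K}\le Q\le C_q\,dK^{q/2}.
\]
\end{corollary}
\begin{proof}
For the lower bound, put $K'=C_*q^2\log^2K$, $\eps'=\sqrt{L\Delta/K'}$ and
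$\delta=(K'/K)^{q/2}$. By Markov's inequality, $\hat x$ is $\eps'$-stationary with
probability at least $1-\delta$. For large $K$, we have $\delta<1/2$ and
$2K'/\delta\le K^q$. So Corollary~\ref{cor:tight} applies with accuracy $\eps'$,
and gives $Q\ge c\,dK'/\delta$. This is the claimed bound.

For the upper bound, let $b_j=2^{-j}\sqrt{2L\Delta}$. Run
Algorithm~\ref{alg:main} with $N=4$ and $\ell=1$. In each iteration, independently
choose $s_t=b_j$ with probability $p_j=c_q2^{-j(q-2)/2}$, $j\ge1$, where $c_q$
normalizes the sum. Taking expectations in Lemma~\ref{lem:descent} and summing over
$t$ gives, for each $j\ge1$,
\[
\Delta\ge\frac{p_jb_j^2}{2^{13}Ld}\cdot T\,\Pr\big(\norm{\nabla f(\hat x)}>b_j\big).
\]
Since $f(\hat x)\le f(0)$, Lemma~\ref{lem:selfbound} gives
$\norm{\nabla f(\hat x)}\le b_0$. Hence
\[
\EE\norm{\nabla f(\hat x)}^q
\le\sum_{j\ge1}(2b_j)^q\Pr\big(\norm{\nabla f(\hat x)}>b_j\big)
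\le\frac{C_q\,dL\Delta}T\sum_{j\ge1}\frac{b_j^{q-2}}{p_j}
\le\frac{C_q\,d\,(L\Delta)^{q/2}}T .
\]
This is at most $\eps^q$ for $T=\lceil C_qdK^{q/2}\rceil$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $0<\gamma\le1$. Let $K$ be large enough in terms of $\gamma$, and let $d\ge K$.
An algorithm that makes at most $(1-\gamma)\log_2K$ value queries, and returns an
$\eps$-stationary point with probability $1-e^{-K}$, needs $\exp(cK^{\gamma/2})$
rank queries. This holds for a rank oracle of any size. With $\log_2K+5$ value
queries, $\cO(dK\log d)$ comparisons suffice for probability one.
\end{corollary}
\begin{proof}
The last claim is Theorem~\ref{thm:values}(b). For the first, put
\[
m=\lfloor(1-\gamma)\log_2K\rfloor,\qquad
\Lambda=\exp\Big(\frac{K^{\gamma/2}}{2\sqrt{C_*}}\Big),\qquad
\delta=\Lambda^{-(m+1)} .
\]
For large $K$, we have $e^{-K}\le\delta<1/2$ and
$\min\{d,K/2^m\}\ge K^\gamma\ge C_*\log^2(2K\Lambda)$. Theorem~\ref{thm:lower} with
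$\ell=1$ and $N=\max\{Q,2\}$ gives $Q\log N\ge c_*K^{-2}dK\Lambda\ge c_*\Lambda$.
\end{proof}

\begin{remark}
The nonconvex theorem of \cite{Ye} concerns the average of $\norm{\nabla f(x_t)}^2$
over the iterates. Corollary~\ref{cor:tight} shows that no rank-based algorithm
attains the complexity $\cO(dK\log(dK/\delta))$ stated there for a single returned
point. We have not used the estimates of \cite{Ye}. Its order-statistics lemma
applies a Chernoff bound in the reverse direction, and concludes that a quarter of
$N$ standard Gaussians exceed $2$ with high probability. Lemma~\ref{lem:descent}
avoids that step.
\end{remark}

\subsection{Discussion}

The first three paragraphs extend Theorem~\ref{thm:lower} in the case $m=0$.

\paragraph{Does richer ordinal feedback help?}
The proof uses three properties of the oracle: it is local, it is invariant under
$\phi_S$, and it has a bounded number of outcomes. Suppose that each new point is
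ranked, at no cost, against all earlier points. Then $\Gamma\le(2Q)^Q$, and the
theorem holds with $N=2Q$. Suppose that each query also returns the exact direction
$\nabla f(x)/\norm{\nabla f(x)}$. Near a fixed point, $h$ is one of at most $4^d$
functions, so $\Gamma\le4^{dQ}$. The proof then applies whenever $Q\le\tau/100$,
and a single output needs $\Omega(K/\delta)$ queries. The descent method in
Theorem~\ref{thm:values}(c) matches this when it is given exact directions. Thus
the factor $1/\delta$ is a cost of invariance under increasing transformations, and
it persists for first-order methods that use only the gradient direction.

\paragraph{Does more smoothness help?}
Suppose that the class is restricted by $\norm{\nabla^{q+1}f}\le L_q$ for
$1\le q\le p$, and put
\[
K=\frac\Delta\eps\min_{1\le q\le p}\Big(\frac{L_q}\eps\Big)^{1/q}.
\]
In the proof, let $A\ge1$ bound the derivatives of $F$ of orders $2,\dots,p+1$, as
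Lemma~\ref{lem:link} permits, and keep $r=4A\Delta/(\eps K)$. Then
$\norm{\nabla^{q+1}f_{v,S}}\le4A\eps r^{-q}\le L_q$, and the theorem holds with
constants that depend on $p$. For the class studied by Wang et al.\ \cite{Wang},
with $L_1\ge\sqrt{L_2\eps}$ and under \eqref{eq:regime}, returning a stationary
point therefore takes $\Omega(d\Delta\sqrt{L_2}\,\eps^{-3/2}/\delta)$ comparisons.

\paragraph{Does adaptive stopping help?}
Suppose that $Q$ bounds only the expected number of queries on each $f\in\cF$. For
$m=0$, the run on $f_{v,S}$ does not depend on $S$, and it stops within $4Q$
queries with probability at least $3/4$. Apply the proof to the run truncated at
$4Q$ queries. With probability at least $1/2$, the event $\cE$ holds and no
truncation occurs. The failure probability is then at least $1/(2|\cS|)>\delta$. So
the same lower bound holds for the expected cost, with $c_*/4$ in place of $c_*$.

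\paragraph{Where is ranking sufficient?}
When the goal is a small function value, one can repeat an algorithm and select the
best output by comparisons, so confidence costs only a factor $\log(1/\delta)$.
This is consistent with the results for convex functions \cite{RM}. The gap arises
for stationarity because the gradient norm is not determined by the order of the
values. Optimality measures that depend only on this order are studied in
\cite{SX}. Our lower bound also does not cover noisy comparisons with a known link
function, from which differences of values can be estimated \cite{Chayti}.

\section{Conclusion}

Rankings are not as powerful as function values for smooth nonconvex optimization.
Returning a stationary point with failure probability $\delta$ takes
$\Theta(dK/\delta)$ rank queries, while $\cO(dK)$ values never fail. A list of
candidates reduces the gap, and about $\log_2K$ function values remove it. We have
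not determined the complexity when $d$ or $K$ is smaller than \eqref{eq:regime}
requires. For a fixed positive number of value queries, Theorems~\ref{thm:lower}
and~\ref{thm:values} determine the exponent of $1/\delta$ only within a factor of
two.

\appendix

\section{Probability Tools}

Both inequalities are standard; see \cite[Chapter 2]{Ver}.

\begin{lemma}[Hoeffding]\label{lem:hoeffding}
If $v$ is uniform on $\{\pm b^{-1/2}\}^b$ and $z\in\RR^b$ is fixed, then
$\Pr(\ip{v,z}>t\norm z)\le e^{-bt^2/2}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Chernoff]\label{lem:chernoff}
A binomial random variable $X$ satisfies $\Pr(X\le\EE X/2)\le e^{-\EE X/8}$.
\end{lemma}

\section{Useful Lemmas}

\begin{lemma}\label{lem:selfbound}
If $g$ is $L$-smooth and bounded below, then
$\norm{\nabla g(x)}^2\le2L(g(x)-\inf g)$.
\end{lemma}
\begin{proof}
By smoothness, $\inf g\le g(x-\nabla g(x)/L)\le g(x)-\norm{\nabla g(x)}^2/(2L)$.
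\end{proof}

\begin{lemma}\label{lem:omega}
In every dimension, $\omega(z)=\sqrt{1+\norm z^2}$ satisfies
$|\partial_u^q\omega(z)|\le C_q\norm u^q\omega(z)^{1-q}$ for $q\ge1$.
\end{lemma}
\begin{proof}
We have $\omega(z+tu)=\norm{(1,z)+t(0,u)}$, and these vectors lie in a fixed plane.
The Euclidean norm on a plane is smooth away from the origin and homogeneous of
degree one. Its $q$-th derivative at a point $\zeta\ne0$ therefore has norm at most
$C_q\norm\zeta^{1-q}$.
\end{proof}

\begin{lemma}[{\cite[Lemma 3.2]{RM}, following \cite{ZL}}]\label{lem:direction}
Let $f$ be $L$-smooth. Given $x$, $L$ and $\eps$, a deterministic procedure makes
$\cO(d\log(2d))$ comparisons and returns a unit vector $\nu$. If
$\norm{\nabla f(x)}\ge\eps$, then
$\big\|\nu-\nabla f(x)/\norm{\nabla f(x)}\big\|\le1/2$.
\end{lemma}

\end{document}
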